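\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Q}{\mathcal Q}
\newcommand{\val}{\operatorname{val}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Minimax Optimality and Uniqueness of Fixed-Step First-Order Methods in Sublinear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how large the dimension must be for the exactly optimal fixed-step methods of smooth convex optimization to remain optimal. Grimmer, Jo, and Park showed that OGM, OGM-G, and the Lemniscate method are the unique minimax optimal $N$-step fixed-step methods for their respective criteria in dimension $d\geq N+2$. We prove that dimension $O(N^{4/5}\log^{1/5}N)$ suffices for all three statements, with the same exact rates. The three leading constants persist whenever $d$ grows faster than $N^{2/3}\log^{1/3}N$. In these dimensions the performance estimation problem carries a rank constraint and zero-chain constructions are unavailable. We instead use a fixed-point argument to build, for each method, a hard instance with enough slack in its interpolation inequalities to survive a reduction of dimension.
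\end{abstract}

\section{Introduction}
We consider the minimization of a convex function $f\colon\R^d\to\R$ that has a $1$-Lipschitz gradient and attains its minimum $f_\star$ at some $x_\star$. Let $\mathtt P_{\mathtt{dist}}(d)$ be the set of instances $(f,x_0)$ with $\frac12\|x_0-x_\star\|^2\leq1$, and let $\mathtt P_{\mathtt{subopt}}(d)$ be the set with $f(x_0)-f_\star\leq1$. Other smoothness constants and initial bounds follow by rescaling.

A fixed-step method with budget $N\geq1$ is a unit lower triangular matrix $W$, indexed by $0,\dots,N$, with iterates
\begin{equation}\label{eq:method}
x_i=x_0-\sum_{j<i}W_{i,j}\nabla f(x_j).
\end{equation}
No sign or size restriction is placed on the entries below the diagonal. We study three settings, in which the worst-case performance $\val_d(W)$ of the method is respectively
\begin{align*}
D\to F:&\quad \sup_{\mathtt P_{\mathtt{dist}}(d)}f(x_N)-f_\star,\\
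F\to G:&\quad \sup_{\mathtt P_{\mathtt{subopt}}(d)}\tfrac12\|\nabla f(x_N)\|^2,\\
D\to G:&\quad \sup_{\mathtt P_{\mathtt{dist}}(d)}\tfrac12\|\nabla f(x_N)\|^2.
\end{align*}
In each setting, the design problem is to minimize $\val_d(W)$ over $W$.

Grimmer, Jo, and Park~\cite{GJP} solved these problems for $d\geq N+2$. The unique solutions are the optimized gradient method (OGM)~\cite{KF16}, OGM-G~\cite{KF21}, and the Lemniscate method~\cite{KRD}. The optimal values are $1/\theta_N^2$, $1/\theta_N^2$, and $1/\Omega_N^2$, with $\theta_N$ and $\Omega_N$ recalled in Section~\ref{sec:prelim}. Their dimension hypothesis allows $x_0-x_\star$ and the $N+1$ gradients to be linearly independent, which makes $\val_d(W)$ the value of a semidefinite program. In smaller dimension the gradients satisfy linear relations, and some other method might exploit them.

We show that no fixed-step method can do so, even when the dimension is smaller than the budget by a polynomial factor.

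\begin{theorem}\label{thm:exact}
There is an absolute constant $C_0$ with the following property. If
\[
d\geq C_0\,(N+1)^{4/5}\log^{1/5}(N+1),
\]
then OGM, OGM-G, and the Lemniscate method are the unique minimizers of $\val_d$ in the settings $D\to F$, $F\to G$, and $D\to G$, respectively. The minimax rates are exactly $1/\theta_N^2$, $1/\theta_N^2$, and $1/\Omega_N^2$.
\end{theorem}

\begin{theorem}\label{thm:approx}
There is an absolute constant $C_0$ with the following property. In each setting, let $r$ be the corresponding rate in Theorem~\ref{thm:exact}. Then for all $N,d\geq1$,
\[
\left(1-C_0\frac{(N+1)\sqrt{\log(N+1)}}{d^{3/2}}\right)r\ \leq\ \inf_W\val_d(W)\ \leq\ r.
\]
In particular, the minimax rate is $(1-o(1))r$ whenever $d/(N^{2/3}\log^{1/3}N)\to\infty$.
\end{theorem}

In the two distance settings, no information-theoretic argument can give Theorem~\ref{thm:exact}. The center of gravity method~\cite[Section~2.1]{Bubeck}, run on the ball of radius $\sqrt2$ around $x_0$, uses $N$ queries to find a point with $\frac12\|\nabla f\|^2\leq f-f_\star\leq4(1-1/e)^{N/d}$. At the threshold of Theorem~\ref{thm:exact}, this decays faster than every power of $N$.

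Our proof treats the three settings together. To each candidate dual multiplier we attach a family of gradients that refutes it with a quantified margin. We distribute the margin as slack among the interpolation inequalities, and we map the gradients to a space of small dimension with errors below that slack. If the margin is large, every inequality receives enough slack. If it is small, a stability estimate shows that the multiplier is close to optimal, and the inequalities short of slack can all be preserved exactly. Brouwer's theorem then selects multipliers whose gradients yield an actual convex function. We have not optimized $C_0$, which is large, and we do not claim that the exponents are sharp.

\paragraph{Outline.} Section~\ref{sec:prelim} sets up performance estimation and the linear algebra we use. Section~\ref{sec:stability} proves the stability estimate. Section~\ref{sec:tests} constructs the refuting gradients and reduces their dimension. Section~\ref{sec:proofs} proves Theorems~\ref{thm:exact} and~\ref{thm:approx}. Three supporting lemmas are proved in the appendix.

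\section{Preliminaries}\label{sec:prelim}
Put $n=N+1$, $\I=\{0,\dots,N\}$, and $\I_\star=\I\cup\{\star\}$. The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only, and $a_+=\max\{a,0\}$. The positive numbers $\theta_k$ are defined by
\begin{equation}\label{eq:theta}
\theta_0=1,\qquad\theta_k^2-\theta_k=\theta_{k-1}^2\quad(1\leq k<N),\qquad\theta_N^2-\theta_N=2\theta_{N-1}^2.
\end{equation}
The number $\Omega_N$ and the sequence $1=\rho_0>\dots>\rho_{N+1}=0$ are the unique solution~\cite{KRD} of
\begin{equation}\label{eq:rho}
\Omega_N(\rho_k-\rho_{k+1})^2=\rho_k(1-\rho_{k+1}^2)\qquad(k\in\I).
\end{equation}
From now on one setting is fixed. We write $W^\star$ for its method and $r$ for its rate, as listed in Theorem~\ref{thm:exact}.

\begin{proposition}[{\cite[Theorems 1.1--1.3]{GJP}}]\label{prop:gjp}
For $d\geq N+2$, we have $\val_d(W^\star)=r$, and $\val_d(W)>r$ for all $W\neq W^\star$. Moreover, $\theta_N\asymp n$ and $\Omega_N\asymp n^2$.
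\end{proposition}

Since $\val_d$ is nondecreasing in $d$, it follows that $\val_d(W^\star)\leq r$ for every $d$. Only lower bounds remain to be proved.

\paragraph{Performance Estimation Problems (PEPs).}
We use the PEP framework of~\cite{DT14,THG17} in the familiar coordinates $y_i=x_i-g_i$ and $h_i=f(x_i)-\frac12\|g_i\|^2$. Fix $W$. A \emph{configuration} is a tuple $(v,g_0,\dots,g_N)$ of vectors in a Euclidean space, and its \emph{size} is $\|v\|^2+\sum_i\|g_i\|^2$. A \emph{trace} is a configuration together with a vector $h\in\R^\I$. Set $y_\star=g_\star=0$, $h_\star=0$, and
\[
y_i=v-\sum_{j\leq i}W_{i,j}g_j,\qquad \Q_{i,j}=h_i-h_j-\ip{g_j}{y_i-y_j}.
\]
Let $\mathcal E$ be the set of ordered pairs of distinct elements of $\I_\star$, except that in the setting $F\to G$ we omit the pairs $(\star,j)$. Define $\lambda^0_{i,j}=0$ with two exceptions: $\lambda^0_{N,\star}=1$ in $D\to F$, and $\lambda^0_{\star,0}=r$ in $F\to G$. For $\kappa>0$, put
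\[
S_\kappa=\frac\kappa2\|g_N\|^2-\frac r{2\kappa}\|v\|^2+\sum_{i\neq j\in\I_\star}\lambda^0_{i,j}\Q_{i,j}.
\]
This quantity is nondecreasing in $\kappa$. A trace is \emph{$\kappa$-feasible} if it has positive size, $S_\kappa\geq0$, and $\Q_{i,j}\geq0$ on $\mathcal E$. The next lemma is routine and is proved in Appendix~\ref{app:trace}.

\begin{lemma}\label{lem:trace}
\begin{enumerate}
\item[(i)] Suppose $W$ has a $\kappa$-feasible trace in $\R^d$. If $\kappa<1$, then $\val_d(W)>r$. If $\kappa=1+\eta$ with $0\leq\eta\leq1$, then $\val_d(W)\geq(1-2\eta)r$.
\item[(ii)] If $\val_d(W)>r$, then $W$ has a $1$-feasible trace in $\R^d$ with $S_1>0$.
\item[(iii)] Fix $\kappa$ and let $W^{(k)}\to W$. Suppose each $W^{(k)}$ has a trace of size one in $\R^d$ that violates the inequalities of $\kappa$-feasibility by $o(1)$. Then $W$ has a $\kappa$-feasible trace in $\R^d$.
\end{enumerate}
\end{lemma}

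A multiplier $\lambda=(\lambda_{i,j})_{i\neq j\in\I_\star}$ is \emph{admissible} if $\lambda>\lambda^0$ on $\mathcal E$, $\lambda=\lambda^0$ off $\mathcal E$, and $\sum_j\lambda_{i,j}=\sum_j\lambda_{j,i}$ for every $i$. Admissible multipliers exist. In the distance settings, take $2$ on $(N,\star)$ and $(\star,N)$ and $1$ elsewhere. In $F\to G$, take $1$ on all pairs in $\I$ and add a flow of value $r$ from $\star$ to $0$ that returns to $\star$ in equal parts from each index.

For admissible $\lambda$, define $A\in\R^{\I\times\I}$ by $A_{i,j}=-\lambda_{i,j}$ for $i\neq j$ and $A_{i,i}=\sum_{j\in\I_\star\setminus\{i\}}\lambda_{i,j}$. Flow conservation gives
\begin{equation}\label{eq:lagrangian}
\mathcal L_\kappa:=S_\kappa+\sum_{\mathcal E}(\lambda_{i,j}-\lambda^0_{i,j})\Q_{i,j}
=\sum_{i,j\in\I}A_{i,j}\ip{y_i}{g_j}+\frac\kappa2\|g_N\|^2-\frac r{2\kappa}\|v\|^2.
\end{equation}
Thus $\mathcal L_\kappa$ does not depend on $h$ and is additive over orthogonal sums of configurations. Flow conservation also gives, for $x\in\R^\I$ and $x_\star=0$,
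\begin{equation}\label{eq:dirichlet}
x^\top Ax=\frac12\sum_{i\neq j\in\I_\star}\lambda_{i,j}(x_i-x_j)^2.
\end{equation}
Below, an unqualified sum over $i\neq j$ ranges over $\I$.

\paragraph{$M$-Matrices and Triangular Factorizations.}
The matrix $A$ has negative off-diagonal entries, $A\one>0$, and $A^\top\one\geq0$. We use the following standard facts; see~\cite[Section~2]{GJP}. Each principal submatrix of $A$ has an entrywise positive inverse, and the $(i,j)$ entry of this inverse is at most both its $(i,i)$ entry and its $(j,j)$ entry. There is a unique factorization $A=TC$ with $T$ upper triangular and $C$ unit lower triangular. It has $t_k:=T_{k,k}>0$ and $T^{-1},C^{-1}\geq0$, and it is continuous in $\lambda$.

We work with the normalized inverses
\[
\Gamma=C^{-1}\diag(t)^{-1/2},\qquad U=T^{-\top}\diag(t)^{1/2},\qquad\text{so that}\qquad U^\top A\Gamma=I.
\]
Both are nonnegative and lower triangular with diagonal entries $t_k^{-1/2}$. Write $\Gamma_i,U_i\in\R^\I$ for their $i$th rows. The matrices $\Gamma^\top A\Gamma=\Gamma^\top U^{-\top}$ and $U^\top AU=\Gamma^{-1}U$ have unit diagonals. Applying~\eqref{eq:dirichlet} to each column of $\Gamma$ and $U$ therefore gives
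\begin{equation}\label{eq:energy}
\sum_{i\neq j}\lambda_{i,j}\Delta_{i,j}\leq4n,\qquad\text{where}\quad\Delta_{i,j}=\|\Gamma_i-\Gamma_j\|^2+\|U_i-U_j\|^2.
\end{equation}

\paragraph{Rank Reduction.}
For a linear map $\Phi$ between Euclidean spaces, write $\err(a,b)=\ip{\Phi a}{\Phi b}-\ip ab$. The following tool is proved in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
Let $\mathcal K$ be a subspace of a Euclidean space, let $P$ be the orthogonal projector onto $\mathcal K^\perp$, and let $m\geq\log n$ be an integer. Consider an \emph{exact list} of at most $m^2$ pairs of vectors and an \emph{approximate list} of at most $n^4$ pairs. There is a linear map $\Phi$ into $\R^{\dim\mathcal K+4m}$ such that $\err(a,b)=0$ if $a\in\mathcal K$, if $b\in\mathcal K$, or if $(a,b)$ is on the exact list, and
\[
|\err(a,b)|\lesssim\sqrt{(\log n)/m}\;\|Pa\|\,\|Pb\|\qquad\text{on the approximate list.}
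\]
\end{lemma}

Enlarging $m$ by a constant factor accommodates exact lists of length $O(m^2)$. We call $\Phi$ a \emph{compression} of a configuration if it preserves $\|v\|^2$, every $\|g_i\|^2$, and every $\ip{g_i}{y_i}$. For fixed $h$, a compression preserves the size, $S_\kappa$, and each $\Q_{i,j}$ involving $\star$. It changes every other $\Q_{i,j}$ by $-\err(g_j,y_i)$.

\subsection{Related Work}
\paragraph{Exact optimality in high dimension.}
The closest work is~\cite{GJP}. From it we take the factorization $A=TC$, the sequences $E_k$ and $D_k$ below, and their reduction to scalar problems, including a polar change of variables. Section~\ref{sec:stability} is a quantitative version of that argument. Earlier, Drori~\cite{DR17} proved that OGM is optimal among deterministic methods, and he has since treated weighted initial conditions~\cite{DR26}. These constructions also use more than $N$ dimensions. Grimmer, Shu, and Wang~\cite{GSW} showed that a random choice between two fixed-step methods beats OGM-G in expectation for large $N$. Hence the hard instances for $F\to G$ must depend on the method, as ours do.

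\paragraph{Lower bounds in small dimension.}
The worst case of OGM itself is attained by one-dimensional functions~\cite{KF16}, but this says nothing about its competitors. Arjevani and Shamir~\cite{AS16} used quadratics to prove lower bounds for oblivious methods in every dimension. Their bounds identify the order of the rate rather than its exact value. For $d<N+2$, the exact PEP is a rank-constrained semidefinite program~\cite{THG17}. We know of no earlier solution of the three design problems with $d=o(N)$.

\paragraph{Dimension reduction and fixed points.}
Lemma~\ref{lem:rank} combines the face-dimension count of Barvinok and Pataki~\cite{Barvinok,Pataki} with a conclusion of Johnson--Lindenstrauss type~\cite{JL,SYZ}. Its proof adapts the partial coloring and regularization ideas of discrepancy theory~\cite{Spencer,PV}, and we use it only as a tool. We also use the greedy spanners of Alth\"ofer et al.~\cite{spanner} and the classical bounded distortion argument for interval maps. Lemma~\ref{lem:fixed} follows the excess-demand argument of Gale and Nikaid\^o~\cite{Gale,Nikaido}.

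\section{Stability of the Triangular Reformulation}\label{sec:stability}
Fix an admissible $\lambda$. Define the nonnegative vectors
\[
p=U^{-1}\one=\Gamma^\top A^\top\one,\qquad q=\Gamma^\top e_N,\qquad u=U^\top e_N,
\]
and the numbers
\[
R_k=\frac{p_k^2}{2r}+\frac{q_k^2}2,\qquad Y=\sum_{k\in\I}(R_k-1)_+.
\]
The inequalities $R_k\leq1$ play the role of the diagonal conditions of~\cite{GJP} for $\lambda$ to certify the rate $r$. We show that their total violation, the \emph{excess} $Y$, controls the structure of $\lambda$.

\subsection{The Defects of a Multiplier}
The matrix $G_k=\sum_{l\geq k}(\Gamma e_l)(Ue_l)^\top$ is the inverse of the block of $A$ on $\{k,\dots,N\}$, padded with zeros. Put
\[
E_k=\sum_{l\leq k}p_lu_l,\qquad D_k=\sum_{l\geq k}q_lu_l=G_k(N,N),\qquad b_k=t_k^{-1/2}u_k=G_k(k,N).
\]
These are positive for $k\in\I$; for $E_k$, note that $p_0>0$ because $\lambda_{\star,0}>0$. The sequence $E_k$ is nondecreasing from $E_{-1}=0$ to $E_N=1$, and $D_k$ is nonincreasing with $D_{N+1}=0$. Set
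\begin{equation}\label{eq:alpha}
\alpha_k=\frac{t_kb_k}{E_k},\qquad\beta_k=\frac{b_k}{D_k},\qquad\text{so that}\qquad u_k^2=\alpha_k\beta_kE_kD_k.
\end{equation}
We call $1-\alpha_k$ and $1-\beta_k$ the \emph{defects} at $k$. They will pay for the following amounts of slack:
\[
\sigma_{i,j}=b_j\sum_{i<k<j}\frac1{E_k}\quad(i<j),\qquad
\sigma_{i,j}=\sum_{j<k\leq i}\bigl(G_k(k,i)-\beta_kG_k(N,i)\bigr)\quad(j<i).
\]

\begin{lemma}[Defects]\label{lem:defect}
We have $\alpha_k,\beta_k\in(0,1]$, every summand in the definition of $\sigma$ is nonnegative, and
\begin{equation}\label{eq:defect}
\sum_{i\neq j}\lambda_{i,j}\sigma_{i,j}\leq\sum_k(2-\alpha_k-\beta_k).
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
0\leq u_l-\alpha_iE_iU_{i,l}\leq(1-\alpha_i)E_i\,t_l^{-1/2}\qquad(l\leq i<N).
\end{equation}
\end{lemma}
\begin{proof}
Note that $\alpha_N=1$. For $i<N$, let $x=G_{i+1}e_N=\sum_{l>i}u_l\Gamma e_l$ and $z=e_N-Ax$. Then $z_a=0$ for $a>i$, while
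\[
z_a=\sum_{j>i}\lambda_{a,j}x_j\geq\sum_{j>i}\lambda_{a,j}b_j\qquad(a\leq i).
\]
From $U^\top A\Gamma=I$ we get $U^\top z=\sum_{l\leq i}u_le_l$. Hence $\one^\top z=p^\top U^\top z=E_i$ and $z_i=t_i^{1/2}u_i=\alpha_iE_i$. Consequently
\begin{equation}\label{eq:forward}
1-\alpha_i=\frac1{E_i}\sum_{a<i}z_a\geq\frac1{E_i}\sum_{a<i<j}\lambda_{a,j}b_j.
\end{equation}
For $l\leq i$, we also get $u_l-z_iU_{i,l}=\sum_{a<i}z_aU_{a,l}$. Since $G_l(l,a)\leq G_l(l,l)$, we have $0\leq U_{a,l}\leq t_l^{-1/2}$. This proves~\eqref{eq:sandwich}.

In the block of $A$ on $\{k,\dots,N\}$, row $i$ sums to $\lambda_{i,\star}+\sum_{j<k}\lambda_{i,j}$. Applying $G_k$ to these row sums gives the all-ones vector on the block. Comparing its entries $k$ and $N$ yields
\begin{equation}\label{eq:backward}
1-\beta_k=\sum_{i\geq k}\bigl(G_k(k,i)-\beta_kG_k(N,i)\bigr)\Bigl(\lambda_{i,\star}+\sum_{j<k}\lambda_{i,j}\Bigr).
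\end{equation}
The first factor vanishes for $i=N$. For $i<N$, the Schur complement formula identifies it as the $(k,i)$ entry of the inverse of the block of $A$ on $\{k,\dots,N-1\}$, so it is nonnegative. Summing~\eqref{eq:forward} over $i$ and~\eqref{eq:backward} over $k$ proves~\eqref{eq:defect}.
\end{proof}

\subsection{Projection onto the Scalar Problems}
Let $(\omega,\nu)=(1,\sqrt r)$ in the setting $D\to G$, and $(\omega,\nu)=(0,2r)$ otherwise. In all cases $\nu\asymp n^{-2}$. The next lemma provides a coordinate in which the optimal scalar sequences of~\cite{GJP} move by one unit per step. Its proof is in Appendix~\ref{app:scalar}. Put
\[
F(\tau)=1+80(\tau-1)_+-\tfrac1{16}(1-\tau)_+.
\]

\begin{lemma}[The Scalar Problems]\label{lem:scalar}
There is an increasing function $V$ on $[0,1]$, with $V(0)=0$ and $V(a)\lesssim n\sqrt a$, such that the following hold for $0\leq b\leq a\leq1$ and $\tau\geq0$.
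\begin{enumerate}
\item[(i)] If $(a-b)^2\leq\tau\nu a(1-\omega b^2)$, then $V(a)-V(b)\leq F(\tau)$.
\item[(ii)] If $\omega=1$, then $V(1)=n$ and $n-V(b)\lesssim n\sqrt{1-b}$.
\item[(iii)] If $\omega=0$ and $1-b\leq\tau\sqrt r$, then $n-V(b)\leq F(\tau)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Stability]\label{lem:stability}
Every admissible multiplier satisfies
\begin{equation}\label{eq:stability}
\sum_k\bigl[(1-R_k)_++(1-\alpha_k)+(1-\beta_k)\bigr]\lesssim Y.
\end{equation}
Moreover, there is an absolute constant $C_1\geq1$ such that, if $m\geq\max\{1,Y\}$ and $C_1m\leq k\leq N-C_1m$, then
\begin{equation}\label{eq:bulk}
E_k\gtrsim\Bigl(\frac kn\Bigr)^2,\qquad D_k\gtrsim\Bigl(\frac{N-k}n\Bigr)^2D_0,\qquad D_0\gtrsim1.
\end{equation}
\end{lemma}
\begin{proof}
Put $\tau_k=R_k\alpha_k\beta_k$. Multiplying the definition of $R_k$ by $u_k^2$ gives
\begin{equation}\label{eq:path}
\frac{(E_k-E_{k-1})^2}{2r}+\frac{(D_k-D_{k+1})^2}2=\tau_kE_kD_k.
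\end{equation}
In each setting we extract from this identity a chain $1=a_0\geq\dots\geq a_n=0$.

\emph{Setting $D\to G$.} Write $(E_{k-1},\sqrt rD_k)=\varrho_k(\cos\vartheta_k,\sin\vartheta_k)$ and $a_k=\tan(\vartheta_k/2)$. Then~\eqref{eq:path} becomes
\begin{equation}\label{eq:polar}
\frac{(\varrho_k-\varrho_{k+1})^2}{2\varrho_k\varrho_{k+1}}+1-\cos(\vartheta_k-\vartheta_{k+1})=\tau_k\nu\sin\vartheta_k\cos\vartheta_{k+1}.
\end{equation}
Dropping the first term and using the half-angle formulas gives $(a_k-a_{k+1})^2\leq\tau_k\nu a_k(1-a_{k+1}^2)$.

\emph{Setting $F\to G$.} Here $A^\top\one=re_0$, so $p=rt_0^{-1/2}e_0$. Thus $E_k=1$ for all $k\in\I$, and $D_0\geq b_0=1/r$. Put $a_k=D_k/D_0$. Then~\eqref{eq:path} gives
\[
(1-a_1)^2=\frac{2\tau_0}{D_0}-\frac1{rD_0^2}\leq r\tau_0^2,\qquad(a_k-a_{k+1})^2\leq\tau_k\nu a_k\quad(k\geq1).
\]

\emph{Setting $D\to F$.} Here $A\one\geq e_N$, so $A^{-1}e_N\leq\one$ and $D_0\leq1$. Put $a_j=E_{N-j}$. Then~\eqref{eq:path} gives
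\[
(1-E_{N-1})^2=r(2\tau_ND_N-D_N^2)\leq r\tau_N^2,\qquad(E_k-E_{k-1})^2\leq\tau_kD_k\,\nu E_k\quad(k<N).
\]

Let $\tau'_k=\tau_kD_k$ for $k<N$ in the last setting, and $\tau'_k=\tau_k$ in every other case. Then $\tau'_k\leq R_k$. By Lemma~\ref{lem:scalar}, the $n$ successive drops of the sequence $n,V(a_1),\dots,V(a_n)=0$ are bounded by the numbers $F(\tau'_k)$, each used once. Summing all the drops, and then summing initial and final segments, gives
\begin{equation}\label{eq:sums}
\sum_k(1-\tau'_k)_+\lesssim Y,\qquad|V(a_j)-(n-j)|\leq80Y\quad(1\leq j\leq n).
\end{equation}
If $x\in(0,1]$ satisfies $\tau'_k\leq R_kx$, then $1-x\leq(1-\tau'_k)_++(R_k-1)_+$. Apply this with $x=\alpha_k$ and $x=\beta_k$, and note that $(1-R_k)_+\leq(1-\tau'_k)_+$. This proves~\eqref{eq:stability}.

For~\eqref{eq:bulk}, take $C_1$ large and use $a_j\gtrsim(V(a_j)/n)^2$ together with~\eqref{eq:sums}. This settles $F\to G$, and it gives the bound on $E_k$ in $D\to F$. In the latter setting we may also take $x=D_l$ above, which yields $(N-k)(1-D_k)\leq\sum_{l<N}(1-D_l)\lesssim Y$. Hence $\frac12\leq D_k\leq D_0\leq1$.

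In $D\to G$, identity~\eqref{eq:polar} and the inequality $\log^2x\leq(x-1)^2/x$ give $|\log(\varrho_l/\varrho_{l+1})|\leq\sqrt{2\nu\tau_l}$. We have $\sum_l\tau_l\leq n+Y\leq2n$ and $\varrho_n=1$. So Cauchy--Schwarz shows that every $\varrho_l\asymp1$. It follows that $D_0\asymp r^{-1/2}\gtrsim1$, $D_k/D_0\gtrsim a_k$, and $E_k\gtrsim1-a_{k+1}$. Lemma~\ref{lem:scalar}(ii) and~\eqref{eq:sums} finish the proof.
\end{proof}

\section{Test Configurations and Their Compression}\label{sec:tests}
Throughout this section, $W$ is arbitrary, $\lambda$ is admissible, and $m$ is an integer with $n^{2/3}\leq m\leq n$. We aim for dimension $O(m)$. Put
\begin{equation}\label{eq:params}
s=n/m,\qquad\mu=s^{-2},\qquad\varepsilon=\sqrt{(\log n)/m}.
\end{equation}

\subsection{A Test Configuration for Each Multiplier}
Take $\kappa>0$ and weights $w_k\in[0,1]$. Let $B=\diag(\sqrt{w_k})$, and define $M\in\R^{\I\times\I}$ by
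\[
(M+I)_{l,k}=\begin{cases}\kappa p_lp_k/r,&l\leq k,\\-\kappa q_lq_k,&l>k.\end{cases}
\]
In the space $\R^\I$, put
\[
v=\frac\kappa rBp,\qquad\bar g_i=B\Gamma_i,\qquad\bar y_i=BM^\top U_i.
\]
These vectors do not depend on $W$. We correct them by the solution $\delta_0,\dots,\delta_N$ of the triangular system
\begin{equation}\label{eq:delta}
\delta_i+\mu\sum_{j\leq i}W_{i,j}\delta_j=v-\sum_{j\leq i}W_{i,j}\bar g_j-\bar y_i.
\end{equation}
The \emph{test configuration} consists of $v$ and the gradients $g_i=\bar g_i+\mu\delta_i$. By~\eqref{eq:delta}, it has $y_i=\bar y_i+\delta_i$. Thus any deviation of the method from the points $\bar y_i$ is met by a quadratic of curvature $\mu$. The deviations can be arbitrarily large, but the next lemma shows that they generate their own slack.

\begin{lemma}[Eliminating $W$]\label{lem:test}
The test configuration satisfies
\[
\mathcal L_\kappa\geq\sum_kw_k(\kappa R_k-1)+\frac\mu2\sum_{i\neq j}\lambda_{i,j}\|\delta_i-\delta_j\|^2.
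\]
It has positive size if some $w_k>0$.
\end{lemma}
\begin{proof}
Both sides split over the coordinates of the space, and coordinate $k$ of every vector is proportional to $\sqrt{w_k}$. So fix $k$ and assume $w_k=1$. Collect the $k$th coordinates into the scalar $v=\kappa p_k/r$ and the vectors $\bar g=\Gamma e_k$, $\bar y=UMe_k$, and $\delta$, indexed by the iteration.

In entries $0,\dots,k$, the vector $Me_k$ agrees with $vp-e_k$. Hence in those entries $\bar y$ agrees with $v\one-t_k^{-1/2}e_k$, and so does $v\one-W\bar g$. By~\eqref{eq:delta}, these entries of $\delta$ vanish. The same is then true of $U^{-1}\delta$ and $\Gamma^{-1}\delta$. In particular $g_k=t_k^{-1/2}\neq0$. Using $U^\top A\Gamma=I$, we find
\[
\bar y^\top A\bar g=M_{k,k},\qquad\delta^\top A\bar g=(U^{-1}\delta)_k=0,\qquad
\bar y^\top A\delta=-\kappa q_k\,q^\top\Gamma^{-1}\delta=-\kappa q_k\delta_N.
\]
By~\eqref{eq:lagrangian}, this coordinate contributes
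\begin{multline*}
\frac{\kappa p_k^2}r-1-\kappa\mu q_k\delta_N+\mu\,\delta^\top A\delta+\frac\kappa2(q_k+\mu\delta_N)^2-\frac{\kappa p_k^2}{2r}\\
=\kappa R_k-1+\mu\,\delta^\top A\delta+\frac\kappa2\mu^2\delta_N^2
\end{multline*}
to $\mathcal L_\kappa$. Now apply~\eqref{eq:dirichlet}.
\end{proof}

For the rest of this section we assume
\begin{equation}\label{eq:mass}
\sum_k\kappa R_k\leq2n.
\end{equation}

\begin{lemma}\label{lem:lowrank}
For every interval $J\subseteq\I$, there is a subspace $\mathcal K_J\subseteq\R^J$ of dimension $O(m)$ with the following property. The projector $P_J$ of $\R^\I$ onto the orthogonal complement of $\mathcal K_J$ in $\R^J$ satisfies $\|P_JBM^\top z\|\leq3s\|z_J\|$ for all $z\in\R^\I$.
\end{lemma}
\begin{proof}
Give index $k$ the mass $\kappa R_k$. Split $J$ greedily into intervals, each of which is a singleton or has mass at most $s$. Any two consecutive intervals have total mass above $s$, so there are $O(m)$ intervals. Let $\mathcal K_J$ be spanned by the restrictions of $Bp$ and $Bq$ to them.

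Take $x$ in the range of $P_J$, and let $x'$ be the restriction of $Bx$ to one interval $H$. Then $p^\top x'=q^\top x'=0$. Therefore $(M+I)x'$ is supported on $H$, and it vanishes if $H$ is a singleton. Otherwise, the block of $M+I$ on $H$ has Frobenius norm at most $\kappa\|p_H\|^2/r+\kappa\|q_H\|^2\leq2s$. So $MBx$ is supported on $J$ and has norm at most $(2s+1)\|x\|$. Taking adjoints gives the claim.
\end{proof}

\subsection{Compression for Large Excess}
Our first compression applies to every multiplier. By~\eqref{eq:energy}, its errors can be paid for when the margin in Lemma~\ref{lem:test} exceeds a large multiple of $\varepsilon sn$.

\begin{lemma}\label{lem:large}
The test configuration has a compression into dimension $O(m)$ with
\[
|\err(g_j,y_i)|\lesssim\varepsilon s\bigl(\Delta_{i,j}+\mu\|\delta_i-\delta_j\|^2\bigr)\qquad(i\neq j).
\]
\end{lemma}
\begin{proof}
Take $\mathcal K$ and $P$ from Lemma~\ref{lem:lowrank} with $J=\I$. Define a pseudometric on $\I$ by
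\[
\mathsf d(i,j)^2=s^{-1}\|P(y_i-y_j)\|^2+s\|g_i-g_j\|^2.
\]
By that lemma and~\eqref{eq:params}, $\mathsf d(i,j)^2\lesssim s(\Delta_{i,j}+\mu\|\delta_i-\delta_j\|^2)$.

Build a graph on $\I$ by examining pairs in nondecreasing order of $\mathsf d$. Add a pair as an edge unless its ends are already joined by a path of at most five edges. This graph has no cycle of length at most six, so it has $O(n^{4/3})=O(m^2)$ edges~\cite{spanner}. Any $i\neq j$ are joined by a path $i=i_0,\dots,i_c=j$ with $c\leq5$, whose edges each have length at most $\mathsf d(i,j)$.

Apply Lemma~\ref{lem:rank}. The exact list contains the pairs defining a compression, together with $(g_j,y_i)$ and $(g_i,y_j)$ for each edge $\{i,j\}$. The approximate list contains all pairs $(g_j-g_k,y_l-y_k)$. Along the path above,
\[
\err(g_j,y_i)=\err(g_j,y_i-y_j)=\sum_{a=1}^c\err(g_j-g_{i_a},\,y_{i_{a-1}}-y_{i_a}).
\]
Each term is $O(\varepsilon\,\mathsf d(j,i_a)\,\mathsf d(i_{a-1},i_a))=O(\varepsilon\,\mathsf d(i,j)^2)$.
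\end{proof}

\subsection{Compression for Small Excess}
Near the optimal multiplier the margin tends to zero, and Lemma~\ref{lem:large} no longer suffices. There we use the slack $\sigma$. To prove uniqueness later, we allow a small extra summand in the configuration.

\begin{lemma}\label{lem:small}
Suppose that $Y\leq m$, that $\varepsilon s^2\leq1$, and that $n$ exceeds a suitable absolute constant. Consider the orthogonal sum of the test configuration and any configuration whose vectors $g'_i,y'_i$ all have norm at most one. This sum has a compression into dimension $O(m)$ with
\[
|\err(g_j,y_i)|\leq\frac\mu2\|\delta_i-\delta_j\|^2+O(s^{-1/4}\log n)\,\sigma_{i,j}\qquad(i\neq j).
\]
\end{lemma}
\begin{proof}
Here $g_i=\bar g_i+\mu\delta_i+g'_i$ and $y_i=\bar y_i+\delta_i+y'_i$. The hypothesis $\varepsilon s^2\leq1$ says that $m/\log n\geq s^4$.

\emph{Step 1: classifying pairs.}
Call $k$ \emph{good} if $C_1m\leq k\leq N-C_1m$ and $\alpha_k,\beta_k\geq0.9$. By Lemma~\ref{lem:stability}, all but $O(m)$ indices are good, and good indices have $s^{-2}\lesssim E_k\leq1$ and $s^{-2}\lesssim D_k/D_0\leq1$. Group the good indices by the value of $(\lfloor\log_2E_k\rfloor,\lfloor\log_2D_k\rfloor)$. By monotonicity, this gives $O(\log n)$ runs of consecutive good indices. Call a good index \emph{regular} if its run has at least $\lceil m/\log n\rceil$ members on each side of it. All but $O(m)$ indices are regular.

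For regular $l$, put
\[
n_l=\left\lceil\frac m{\log n}\Bigl(\frac m{N-l}\Bigr)^2\right\rceil\leq\left\lceil\frac m{\log n}\right\rceil.
\]
Let $i\neq j$ be regular and $l=\max\{i,j\}$. Call $(i,j)$ \emph{near} if fewer than $n_l$ good indices lie strictly between $i$ and $j$, and \emph{far} otherwise. Since $N-l\geq m$, the number of near pairs is at most $2\sum_ln_l\lesssim n+m^2\lesssim m^2$.

\emph{Step 2: far pairs have slack.}
We claim that
\begin{equation}\label{eq:far}
\sigma_{i,j}\gtrsim n_lD_l/E_i\gtrsim s^2D_0/E_i\qquad\text{for every far pair.}
\end{equation}
The second inequality follows from~\eqref{eq:bulk} and $m/\log n\geq s^4$. If $i<j$, the first holds because $b_j\geq0.9D_j$ and the $n_l$ good indices $k$ following $i$ have $E_k\leq2E_i$.

If $j<i$, let $k$ be one of the $n_l$ good indices preceding $i$. It lies in the run of $i$, and this run continues past $i$. So $E_i\leq2E_k$ and $D_{i+1}\geq D_k/2$. Use the upper bound in~\eqref{eq:sandwich} at the index $k$, multiply by $t_k^{-1/2}$, and substitute $1/t_k=b_k/(\alpha_kE_k)$. This gives
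\[
\alpha_iE_iG_k(k,i)\geq b_k\Bigl(1-\frac{(1-\alpha_i)E_i}{\alpha_kE_k}\Bigr)\geq\frac79b_k\geq0.7D_k.
\]
The lower bound in~\eqref{eq:sandwich} gives
\[
\alpha_iE_iG_k(N,i)=\sum_{a=k}^iq_a\,\alpha_iE_iU_{i,a}\leq D_k-D_{i+1}\leq0.5D_k.
\]
Hence $k$ contributes at least $0.2D_i/E_i$ to $\sigma_{i,j}$. This proves~\eqref{eq:far}.

\emph{Step 3: the compression.}
Split $\I$ into the four intervals
\[
J_a=\{k:s^{-(a+1)/2}<E_k\leq s^{-a/2}\}\quad(a=0,1,2),\qquad J_3=\{k:E_k\leq s^{-3/2}\}.
\]
The ambient space has five orthogonal components: the spaces $\R^{J_a}$ and the space of the extra summand. Enlarge each $\mathcal K_{J_a}$ of Lemma~\ref{lem:lowrank} by the coordinate vectors $e_k$ with $k\in J_a$ not good. In the fifth component, start from the zero subspace. Then enlarge all five subspaces by the corresponding components of $g_i$ and $y_i$ for every index $i$ that is not regular. Their dimensions remain $O(m)$. Let $P_a$ be the projector onto the complement of the enlarged subspace in $\R^{J_a}$.

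Apply Lemma~\ref{lem:rank} in each component, and let $\Phi$ be the direct sum of the five maps. The exact lists contain the components of
\begin{itemize}
\item the pairs defining a compression,
\item the pairs $(\bar g_i,\delta_i)$, $(\delta_i,\bar y_i)$, and $(\delta_i,\delta_i)$ for $i\in\I$,
\item the pairs $(g_j,y_i)$ with $(i,j)$ near.
\end{itemize}
Then $\err(g_j,y_i)=0$ unless $(i,j)$ is a far pair. For a far pair, write $\delta=\delta_i-\delta_j$. The second item gives
\begin{equation}\label{eq:five}
\err(g_j,y_i)=\err(\bar g_j,\bar y_i)+\err(\bar g_j,\delta)-\mu\err(\delta,\bar y_i)-\frac\mu2\err(\delta,\delta)+\err(g'_j,y'_i).
\end{equation}
The approximate lists contain the components of the pairs on the right.

\emph{Step 4: the errors on far pairs.}
The numbers $x_k=\Gamma_{j,k}u_k$ are nonnegative, and their tail sums satisfy $\sum_{k'\geq k}x_{k'}=G_k(j,N)\leq D_k$. Telescoping the square roots of the tail sums gives $\sum_kx_k/\sqrt{D_k}\leq2\sqrt{D_0}$. By~\eqref{eq:alpha}, it follows that $\sum_{k\text{ good}}\Gamma_{j,k}\sqrt{E_k}\lesssim\sqrt{D_0}$. Good indices in $J_a$ have $E_k\gtrsim s^{-(a+1)/2}$, and $P_a$ annihilates all other coordinates. Therefore
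\[
\|P_a\bar g_j\|\lesssim s^{(a+1)/4}\sqrt{D_0}\leq s\sqrt{D_0}.
\]
Next, \eqref{eq:sandwich} and~\eqref{eq:alpha} give $U_{i,k}^2\lesssim E_kD_0/E_i^2$ for $k\leq i$, while $U_{i,k}=0$ for $k>i$. By Lemma~\ref{lem:lowrank},
\[
\|P_a\bar y_i\|\lesssim\frac{s\sqrt{nD_0}}{E_i}\min\{s^{-a/4},\sqrt{E_i}\}.
\]
We insert these estimates into~\eqref{eq:five}, one component at a time, using $\varepsilon\sqrt n=\sqrt{s\log n}$ and $\varepsilon\leq s^{-2}=\mu$. The first term is $O(s^{7/4}\sqrt{\log n})D_0/E_i$. The absolute values of the second and third terms sum to at most
\[
O\bigl(\sqrt{(\log n)/s}\bigr)\|\delta\|\sqrt{D_0/E_i}\leq\frac\mu4\|\delta\|^2+O(s\log n)\frac{D_0}{E_i}.
\]
The fourth term is $O(\varepsilon\mu)\|\delta\|^2$, which is at most $\frac\mu4\|\delta\|^2$ for large $n$. The fifth is $O(\varepsilon)=O(D_0/E_i)$ by~\eqref{eq:bulk}. Comparison with~\eqref{eq:far} completes the proof.
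\end{proof}

\section{Uniqueness and Optimality in Sublinear Dimension}\label{sec:proofs}

\subsection{From Multipliers to Instances}
A test configuration satisfies only one weighted sum of the interpolation inequalities. The next lemma passes from such sums to a feasible trace. The compressions in it need not depend continuously on $\lambda$.

\begin{lemma}[Fixed Point]\label{lem:fixed}
Fix $W$, $d$, and $\bar\kappa>0$. Suppose that to each admissible $\lambda$ we assign, continuously, a configuration of positive size in a fixed Euclidean space and numbers $\chi_{i,j}\geq0$ for $i\neq j\in\I$. Assume that for every admissible $\lambda$:
\begin{enumerate}
\item[(a)] $\mathcal L_{\bar\kappa}\geq\sum_{i\neq j}\lambda_{i,j}\chi_{i,j}$;
\item[(b)] the configuration has a compression into $\R^d$ with $|\err(g_j,y_i)|\leq\chi_{i,j}$ for all $i\neq j$.
\end{enumerate}
Then $W$ has a $\bar\kappa$-feasible trace in $\R^d$.
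\end{lemma}
\begin{proof}
Rescale each configuration to size one, and rescale $\chi$ accordingly. Put $\chi_{i,j}=0$ on pairs involving $\star$. Let $\Pi$ be the polytope of nonnegative weights $\pi=(\pi_0,(\pi_{i,j})_{\mathcal E})$, summing to one, for which $h$ cancels from $\pi_0S_{\bar\kappa}+\sum_{\mathcal E}\pi_{i,j}\Q_{i,j}$. The strictly positive points of $\Pi$ are exactly the normalizations of $(1,\lambda-\lambda^0)$ with $\lambda$ admissible. Fix one such point $\pi^\circ$, and fix $\zeta\in(0,\frac12]$.

For $\pi\in\Pi$, let $\lambda$ correspond to $(1-\zeta)\pi+\zeta\pi^\circ$. Let $\varphi(\pi)$ be the vector $(S_{\bar\kappa},(\Q_{i,j}-\chi_{i,j})_{\mathcal E})$, evaluated on the configuration of $\lambda$ with $h=0$. Then $\varphi$ is continuous. Its entries are bounded above by some $\bar\varphi\geq0$ that is independent of $\pi$ and $\zeta$.

By Brouwer's theorem, the map $\pi\mapsto\operatorname{proj}_\Pi(\pi-\varphi(\pi))$ has a fixed point $\pi$. This point minimizes $\ip{\cdot}{\varphi(\pi)}$ over $\Pi$. By (a), we have $\ip{(1-\zeta)\pi+\zeta\pi^\circ}{\varphi(\pi)}\geq0$. Hence
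\[
\ip{\pi'}{\varphi(\pi)}\geq\ip\pi{\varphi(\pi)}\geq-2\zeta\bar\varphi\qquad\text{for all }\pi'\in\Pi.
\]
Farkas' lemma now provides $h$ such that $S_{\bar\kappa}\geq-2\zeta\bar\varphi$ and $\Q_{i,j}\geq\chi_{i,j}-2\zeta\bar\varphi$ on $\mathcal E$. Applying the compression from (b) gives a trace of size one in $\R^d$ that violates $\bar\kappa$-feasibility by at most $2\zeta\bar\varphi$. Let $\zeta\to0$ and use Lemma~\ref{lem:trace}(iii).
\end{proof}

Both theorems use the same rule to choose the parameters of the test configuration. Fix $\bar\kappa>0$, $K\in(0,n]$, and $\xi>0$. For admissible $\lambda$, let $\kappa$ be the largest number in $(0,\bar\kappa]$ with
\[
X:=\sum_k(\kappa R_k-1)_+\leq K,\qquad\text{and put}\qquad w_k=\min\{1,(\kappa R_k-1)_+/\xi\}.
\]
As a function of $\kappa$, the sum is unbounded and is strictly increasing wherever it is positive. So $\kappa$, $X$, $w$, and the test configuration are continuous in $\lambda$. Condition~\eqref{eq:mass} holds, and $X<K$ implies $\kappa=\bar\kappa$. By Lemma~\ref{lem:test}, the test configuration has positive size when $X>0$, and it satisfies
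\begin{equation}\label{eq:gain}
\mathcal L_{\bar\kappa}\geq\mathcal L_\kappa\geq X-n\xi+\frac\mu2\sum_{i\neq j}\lambda_{i,j}\|\delta_i-\delta_j\|^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}
Let $m=\lceil C_2n^{4/5}\log^{1/5}n\rceil$ for a large absolute constant $C_2$, so that $\varepsilon s^2\leq C_2^{-5/2}$. We may assume that $n$ exceeds a constant depending only on $C_2$. Indeed, for bounded $n$ a large $C_0$ forces $d\geq N+2$, where Proposition~\ref{prop:gjp} applies. In particular, $n^{2/3}\leq m\leq n$. We also take $C_0$ large enough that the compressions of Lemmas~\ref{lem:large} and~\ref{lem:small} fit in $\R^d$.

Fix $W\neq W^\star$. Proposition~\ref{prop:gjp} and Lemma~\ref{lem:trace}(ii) give a $1$-feasible trace in $\R^{N+2}$, which we scale to have $S_1=2$. Choose $\xi\in(0,\frac1{4n}]$ so small that this trace has $S_{1-\xi}\geq1$ and its vectors $g_i,y_i$ have norm at most $(2n\xi)^{-1/2}$. By~\eqref{eq:lagrangian}, its configuration has $\mathcal L_{1-\xi}\geq1$ for every admissible $\lambda$.

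Take $\bar\kappa=1-\xi$ and $K=m$. Assign to $\lambda$ the orthogonal sum of its test configuration and of the configuration just described multiplied by $\sqrt{2n\xi(1-X)_+}$. This sum always has positive size. By~\eqref{eq:defect} and~\eqref{eq:stability}, there is an absolute constant $c_1>0$ with $c_1\sum_{i\neq j}\lambda_{i,j}\sigma_{i,j}\leq Y/4$. Put
\[
\chi_{i,j}=\frac\mu2\|\delta_i-\delta_j\|^2+\frac X{16n}\Delta_{i,j}+c_1\Bigl(1-\frac Xm\Bigr)\sigma_{i,j}.
\]
We verify the two hypotheses of Lemma~\ref{lem:fixed}.

\emph{Hypothesis (a).} If $X<m$, then $\kappa=1-\xi\geq\frac12$, and~\eqref{eq:mass} gives
\begin{equation}\label{eq:YX}
Y\leq X+\xi\sum_kR_k\leq X+4n\xi.
\end{equation}
If $X=m$, the last term of $\chi_{i,j}$ vanishes. In both cases, using~\eqref{eq:energy}, the last two terms of $\chi_{i,j}$ contribute at most $X/2+n\xi$ to $\sum_{i\neq j}\lambda_{i,j}\chi_{i,j}$. The second summand of the configuration adds at least $2n\xi(1-X)_+$ to~\eqref{eq:gain}. Since $2n\xi\leq\frac12$, we obtain
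\[
\mathcal L_{\bar\kappa}-\sum_{i\neq j}\lambda_{i,j}\chi_{i,j}\geq\frac X2-2n\xi+2n\xi(1-X)_+\geq0.
\]

\emph{Hypothesis (b).} Suppose $X\geq m/2$. Then the second summand is zero and $X/(16n)\geq1/(32s)$. Since $\varepsilon s\leq C_2^{-5/2}/s$, Lemma~\ref{lem:large} gives the required compression when $C_2$ is large. Suppose instead that $X<m/2$. Then $Y\leq m/2+1\leq m$ by~\eqref{eq:YX}, so Lemma~\ref{lem:small} applies. Its factor $O(s^{-1/4}\log n)$ tends to zero as $n$ grows, and is therefore at most $c_1/2$ for large $n$. This again gives the required compression.

Thus $W$ has a $(1-\xi)$-feasible trace in $\R^d$, and Lemma~\ref{lem:trace}(i) gives $\val_d(W)>r$. This holds for every $W\neq W^\star$. The traces so obtained are also $1$-feasible. Normalize them, let $W\to W^\star$, and apply parts (iii) and (i) of Lemma~\ref{lem:trace}. This gives $\val_d(W^\star)\geq r$. We already know the reverse inequality, so $W^\star$ is the unique minimizer and the minimum is $r$. \qed

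\subsection{Proof of Theorem~\ref{thm:approx}}
The upper bound is $\val_d(W^\star)\leq r$. For the lower bound, we may assume $d\leq n$ by Proposition~\ref{prop:gjp}. Let $m=\lfloor cd\rfloor$, where $c\leq1$ is an absolute constant small enough that the compression of Lemma~\ref{lem:large} fits in $\R^d$. Put
\[
\eta=C_3\,\varepsilon s=C_3\,\frac{n\sqrt{\log n}}{m^{3/2}}
\]
for a large absolute constant $C_3$. If $m=0$ or $\eta\geq1$, the claimed lower bound is nonpositive once $C_0$ is large. So assume $m\geq1$ and $\eta<1$, which implies $m\geq n^{2/3}$.

By~\eqref{eq:stability}, there is an absolute constant $c_2\in(0,1]$ such that every admissible $\lambda$ satisfies
\[
\sum_k\bigl((1+\eta)R_k-1\bigr)_+\geq\max\Bigl\{Y,\ \eta n-2\sum_k(1-R_k)_+\Bigr\}\geq c_2\eta n.
\]
Take $\bar\kappa=1+\eta$, $K=c_2\eta n$, and $\xi=K/(2n)$. Then $X=K$ for every $\lambda$. Given any $W$, assign to $\lambda$ its test configuration and
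\[
\chi_{i,j}=\frac\mu2\|\delta_i-\delta_j\|^2+\frac{c_2\eta}{16}\Delta_{i,j}.
\]
Hypothesis (a) of Lemma~\ref{lem:fixed} follows from~\eqref{eq:gain} and~\eqref{eq:energy}. Since $\varepsilon s=\eta/C_3$, hypothesis (b) follows from Lemma~\ref{lem:large} when $C_3$ is large. Lemma~\ref{lem:trace}(i) then gives $\val_d(W)\geq(1-2\eta)r$. As $m\asymp d$, this is the claim. \qed

\section{Conclusion}
The exact optimality and uniqueness of OGM, OGM-G, and the Lemniscate method among fixed-step methods do not depend on having a new dimension for every gradient. Dimension $O(N^{4/5}\log^{1/5}N)$ is enough, and the leading constants survive down to about $N^{2/3}$.

The smallest dimension for which Theorem~\ref{thm:exact} holds remains open. Our exponent $4/5$ balances the cost $\varepsilon sn$ of the first compression against the $O(m)$ exceptional indices tolerated by the second. Going below $\sqrt N$ would need a different tool, because even the $O(N)$ identities defining a compression cost order $\sqrt N$ dimensions in Lemma~\ref{lem:rank}.

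\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}
(i) The function $\phi(y)=\max\{0,\max_{j\in\I}(h_j+\ip{g_j}{y-y_j})\}$ is polyhedral and nonnegative, so it attains its minimum. Feasibility gives $\phi(y_i)=h_i$ and $g_i\in\partial\phi(y_i)$. Let $f(x)=\min_y\{\phi(y)+\frac12\|x-y\|^2\}$ be its Moreau envelope. Then $f$ is convex and $1$-smooth, and it has the same minimum and minimizers as $\phi$. At $x_i=y_i+g_i$, it has gradient $g_i$ and value $f_i=h_i+\frac12\|g_i\|^2$. So the $x_i$ are the iterates~\eqref{eq:method} started from $x_0=v$. If $x_0$ is a minimizer, then all $g_i$ vanish.

In the distance settings, the inequalities $\Q_{\star,j}\geq0$ give $\phi(0)=0$. Thus we may take $x_\star=0$, with $f_\star=0$, and positive size forces $v\neq0$. The inequality $S_\kappa\geq0$ gives
\[
\kappa\max\{1,\kappa\}f_N\geq\tfrac r2\|v\|^2\quad(D\to F),\qquad\tfrac{\kappa^2}2\|g_N\|^2\geq\tfrac r2\|v\|^2\quad(D\to G).
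\]
In $F\to G$, the inequality $S_\kappa\geq0$ gives
\[
\frac\kappa2\|g_N\|^2\geq r\Bigl(h_0+\|g_0\|^2-\ip{g_0}v+\frac{\|v\|^2}{2\kappa}\Bigr)\geq r\min\{1,2-\kappa\}f_0.
\]
If all $g_i$ vanished, the first inequality would force $v=0$, contradicting positive size. So $f_0\geq f_0-f_\star>0$. In each setting, rescaling the instance to make its initial condition tight gives the stated bounds.

(ii) Take an instance with performance above $r$, and subtract $f_\star$ from $f$. Translate so that $x_\star=0$ in the distance settings, and so that $x_0=\nabla f(x_0)$ in $F\to G$. Put $v=x_0$, $g_i=\nabla f(x_i)$, and $h_i=f(x_i)-\frac12\|g_i\|^2$. The inequalities $\Q_{i,j}\geq0$ on $\mathcal E$ are the usual smooth convex interpolation inequalities~\cite{THG17}. Finally, $S_1$ equals the performance minus $r$ times the initial quantity, which is positive.

(iii) The configurations are bounded. The values $h_i=\Q_{i,\star}$ are bounded below. In the distance settings they are bounded above through $\Q_{\star,i}$. In $F\to G$, the inequality for $S_\kappa$ bounds $h_0$ above, and $\Q_{0,i}$ then bounds $h_i$. Pass to a convergent subsequence. \qed

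\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
We let $\Phi$ be the direct sum of an isometry on $\mathcal K$ and a map on $\mathcal K^\perp$. Replacing each pair by $(Pa,Pb)$, we may therefore assume $\mathcal K=\{0\}$. Let $\mathcal X$ consist of the vectors $a/\|a\|\pm b/\|b\|$, over the pairs of nonzero vectors on the approximate list. By polarization, it suffices to preserve the exact list and to preserve $\|x\|^2$ for each $x\in\mathcal X$ up to a factor $1+O(\sqrt{(\log n)/m})$.

Suppose the current dimension is $k\geq4m$. Let $\mathcal X'$ be the set of normalized nonzero members of $\mathcal X$, or a single unit vector if there are none. Put $H=\log(4n^4)$ and $t=\sqrt{kH}/4$. Let $Z$ maximize
\[
\Psi(Z)=\|Z\|_F^2-\frac kH\log\sum_{x\in\mathcal X'}\bigl(e^{t\,x^\top Zx}+e^{-t\,x^\top Zx}\bigr)
\]
over the symmetric matrices with $-I\preceq Z\preceq I$ and with $a^\top Zb=0$ on the exact list. We have $\Psi(Z)\geq\Psi(0)\geq-k$ and $\|Z\|_F^2\leq k$. Hence
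\[
|x^\top Zx|\leq2H/t=8\sqrt{H/k}\qquad(x\in\mathcal X').
\]

Suppose that more than $k/2$ eigenvalues of $Z$ lie in $(-1,1)$. Consider the symmetric matrices that are supported on the span of the corresponding eigenvectors and satisfy the linear constraints. They form a space of dimension greater than $k^2/8-m^2\geq k^2/16$, and small perturbations of $Z$ within this space are feasible. The Hessian of $\|Z\|_F^2$ has trace greater than $k^2/8$ on this space. The Hessian of the subtracted term is $kt^2/H=k^2/16$ times the covariance of a probability distribution on the unit-norm matrices $\pm xx^\top$. Its trace is thus at most $k^2/16$. So $\Psi$ has positive second derivative in some two-sided feasible direction, which contradicts maximality.

At least $k/2$ eigenvalues of $Z$ therefore equal $\pm1$. After replacing $Z$ by $-Z$ if necessary, at least $k/4$ of them equal $-1$. The map $(I+Z)^{1/2}$ then has rank at most $3k/4$. It preserves the exact list, and it changes each $\|x\|^2$ by a relative amount of at most $8\sqrt{H/k}$. Repeat this step on the images of all the vectors until the dimension is below $4m$. The dimensions decrease geometrically, so the relative errors sum to $O(\sqrt{(\log n)/m})$. Since $m\geq\log n$, this sum is bounded, and the accumulated factor is $1+O(\sqrt{(\log n)/m})$. \qed

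\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
We have $\nu<1$, because $\nu=\rho_N$ if $\omega=1$ and $\nu\leq\frac12$ if $\omega=0$. For $a\leq\nu$, put $\psi(a)=a-\nu$. For $\nu\leq a\leq1$, let $\psi(a)$ be the smallest $b\in[0,1]$ with
\[
a-b\leq\sqrt{\nu a(1-\omega b^2)}.
\]
It is the only $b\in[0,a)$ giving equality, and the two definitions agree at $a=\nu$. The right side is jointly concave in $(a,b)$, being a geometric mean of nonnegative concave functions. So $\psi$ is convex on $[\nu,1]$. Implicit differentiation there gives, with $b=\psi(a)$,
\[
\psi'(a)=\frac{a+b}{2a}\cdot\frac{1-\omega b^2}{1-\omega ab}\in[\tfrac12,2].
\]
Consequently $\log\psi'$ has total variation at most $\log8$ on $(-\infty,1]$.

Define $V(a)=a/\nu$ for $a\leq\nu$, and extend $V$ to $(-\infty,1]$ by $V(a)=1+V(\psi(a))$. Then $V$ is continuous, increasing, and piecewise $C^1$, and $V'=(\psi^j)'/\nu$ for all sufficiently large iterates $\psi^j$. Put $\gamma(a)=a-\psi(a)$. The successive images of $[\psi(a),a]$ under $\psi$ have disjoint interiors. By the chain rule and the variation bound, $V'$ varies by a factor of at most $8$ on this interval. Since $V$ increases by one across it,
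\begin{equation}\label{eq:distortion}
\tfrac18\leq\gamma(a)V'(x)\leq8\qquad\text{for almost every }x\in[\psi(a),a].
\end{equation}
In particular, $V'(x)\leq8/\gamma(x)\leq8/\sqrt{\nu x(1-\omega x^2)}$ almost everywhere on $(0,1)$. Let $0\leq b<a\leq1$. For $x\in[b,a]$, we have $x\geq a\frac{x-b}{a-b}$, and concavity gives $1-\omega x^2\geq(1-\omega b^2)\frac{a-x}{a-b}$. Integrating yields
\begin{equation}\label{eq:integral}
V(a)-V(b)\leq\frac{8\pi(a-b)}{\sqrt{\nu a(1-\omega b^2)}}.
\end{equation}
Taking $b=0$ shows that $V(a)\lesssim n\sqrt a$.

(i) Put $z=(a-b)/\gamma(a)$. If $z\leq1$, then $\nu a(1-\omega b^2)\leq\gamma(a)^2$, so $z\leq\sqrt\tau$. By~\eqref{eq:distortion},
\[
V(a)-V(b)\leq1-\tfrac18(1-z)\leq1-\tfrac1{16}(1-\tau)_+.
\]
If $z>1$, then $a>\nu$ and $b<\psi(a)$. In this case
\[
\frac{1-\omega b^2}{1-\omega\psi(a)^2}\leq\frac{1-b}{1-\psi(a)}\leq z,
\]
so the hypothesis gives $z^2\leq\tau z$, that is, $z\leq\tau$. Suppose $z\leq\frac32$. Since $\gamma(\psi(a))\geq\gamma(a)/2$, the point $b$ lies in $[\psi(\psi(a)),\psi(a)]$. Then~\eqref{eq:distortion} gives $V(a)-V(b)\leq1+16(z-1)\leq F(\tau)$. If instead $z>\frac32$, then $\tau>\frac32$, and~\eqref{eq:integral} gives $V(a)-V(b)\leq8\pi\sqrt\tau\leq80(\tau-1)$.

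(ii) By~\eqref{eq:rho}, $\psi(\rho_k)=\rho_{k+1}$ for $k\in\I$. Hence $V(1)=n$. The remaining bound is~\eqref{eq:integral} with $a=1$.

(iii) By~\eqref{eq:theta}, $\psi(\nu\theta_k^2)=\nu\theta_{k-1}^2$ for $1\leq k<N$, and $a^\star:=1-\sqrt r=\nu\theta_{N-1}^2$. Thus $V(a^\star)=N$. Also $a^\star\geq\frac12$, because $\theta_N\geq2$. The hypothesis says that $b\geq a^\star+(1-\tau)\sqrt r$. By~\eqref{eq:distortion}, $V'\geq1/(8\sqrt\nu)$ almost everywhere on $[\nu,1]$. So $V(b)\geq N+(1-\tau)/16$ if $\tau\leq1$. If $\tau>1$, then monotonicity and~\eqref{eq:integral} give $V(a^\star)-V(b)\leq8\pi(\tau-1)$. In both cases $n-V(b)\leq F(\tau)$. \qed

\end{document}
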